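# On Tangent Ranks Certifying Neural Network Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, He and Morel proposed the rank gap between training and test tangent features as a diagnostic of extrapolation failure. We ask whether a network that fits its data and passes this diagnostic can still be wrong. For analytic models and targets with random inputs, it cannot, as soon as the gradient kernel matrix is singular.

We then remove the test inputs. If a tanh network of any width and any depth interpolates $N$ samples of a nonconstant analytic target, and its kernel matrix has rank below $\sqrt N/2$, then it equals the target everywhere. For realizable targets in dimension $p\le\sqrt N$, the smallest rank of a wrong interpolant has order $N$ with one hidden layer, $N/p$ with two, and $\sqrt N$ with three or more. For Gaussian radial basis networks, a single zero eigenvalue already certifies zero test error.

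## 1 Introduction

An over-parameterized network can fit its training data in many ways, and the training loss does not tell the good fits from the bad ones [17]. One would like a quantity, computed from the trained network, that does.

Domingos' formula [7] suggests looking at the gradient kernel, since it expresses the prediction through inner products of test and training tangent features. Guo, He and Morel [10] extended the formula to stochastic optimizers and related the generalization error to the null space of this kernel. As a finite-sample diagnostic they proposed the *rank gap*, the increase in the rank of the tangent matrix when test inputs are appended. They exhibit a ReLU network in which a gap accompanies a failure to extrapolate. They leave open what the absence of a gap guarantees.

Existing exact recovery results count parameters or work near the target. Sontag [15] showed that $2d+1$ generic experiments identify an analytic system with $d$ parameters. Grohs and Trödler [9] prove full-rank and stable sampling results for deep tanh networks at that sample size. Zhang and coauthors [18, 19] use tangent ranks to obtain local recovery of a teacher network. Cooper [5] showed that the kernel matrix is invertible at every interpolant after a generic perturbation of the labels, but such a perturbation discards the relation between labels and target.

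Other work treats low rank as a measure of complexity. Bona-Pellissier, Malgouyres and Bachoc [3] study the tangent rank of ReLU networks as an implicit regularizer. Suzuki, Abe and Nishimura [16] bound the generalization error of norm-bounded networks with compressible layers, and Kharel et al. [12] use an effective dimension of the trained Jacobian. To our knowledge, no earlier result certifies an arbitrary interpolant, of unrestricted size and norm, from the rank of its kernel matrix.

This leads to our question: **how small can the tangent rank of a wrong interpolant be?** Our results are as follows.

- In every analytic model, a wrong interpolant has a rank gap at least as large as its number of redundant samples. One unlabeled test input detects the gap (Theorem 3.2).
- For any analytic activation and any widths, a wrong interpolant of a nonconstant target with $D$ hidden layers and kernel rank $r$ satisfies $N\le Dr^2+r$ (Theorem 4.3).
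- For tanh networks the depth disappears, and $N\le4r^2$. The bound improves to $N\le3r$ for one hidden layer and to $N\le(p+4)r$ for two. All three orders are attained (Theorems 4.5 and 5.1).
- For Gaussian radial basis networks, every wrong interpolant has an invertible kernel matrix. Slow convergence to an interpolant therefore certifies exact recovery (Theorem 4.7).

Section 2 fixes notation and Section 3 treats the rank gap. Section 4 gives the certificates that use only training inputs, and Section 5 constructs matching examples. Section 6 concludes. An independence lemma is proved in Appendix A.

## 2 Preliminaries

**Assumption 2.1.** The set $\Omega\subset\mathbb R^p$ is open and connected. The inputs $X=(x_1,\dots,x_N)$ are drawn independently from a law $\mathcal P$ with a density on $\Omega$. The labels are $f^*(x_n)$, where $f^*:\Omega\to\mathbb R$ is a fixed real-analytic function.

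This assumption holds throughout. An *analytic model* is a real-analytic function $f(x,\Theta)$ on $\Omega\times O$, with $O\subset\mathbb R^d$ open. Its residual is $\Delta=f^*-f(\cdot,\Theta)$. We call $\Theta$ an *interpolant* if $\Delta(x_n)=0$ for all $n$. We call it *exact* if $\Delta\equiv0$ on $\Omega$, and *wrong* otherwise.

Our almost sure statements hold simultaneously for all $\Theta$. They therefore apply to the output of any optimizer.

### 2.1 Gradient kernel and rank gap

The gradient kernel and the space of tangent functions are
$$
K_\Theta(x,x')=\langle\nabla_\Theta f(x,\Theta),\nabla_\Theta f(x',\Theta)\rangle,
\qquad
T=\{\langle\nabla_\Theta f(\cdot,\Theta),v\rangle:v\in\mathbb R^d\}.
$$
For a function space $V$ and a set $S$ of samples, $V|_S$ denotes the space of value vectors on $S$.

**Definition 2.2 (Tangent ranks).** The *empirical rank* and the *population rank* are
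$$
r=\operatorname{rank}K_\Theta(X,X)=\dim T|_X,\qquad \rho=\dim T .
$$
The *rank gap* is $\rho-r$. Sample $n$ is *redundant* if $\nabla_\Theta f(x_n,\Theta)$ is a linear combination of the other training gradients.

At least $N-r$ samples are redundant. When the gradients are square integrable, $\rho$ is the rank of the integral operator studied in [10].

### 2.2 Fully connected networks

A network with $D$ hidden layers and analytic activation $\sigma:\mathbb R\to\mathbb R$ is given by
$$
h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l)\quad(1\le l\le D),\qquad f=a\cdot h^D+c .
$$
The parameter $\Theta$ contains all weights and biases. Let $H_l$ be the space of functions spanned by $1$ and the coordinates of $h^l$.

We will often *prune* a layer. This means keeping only neurons that form, together with $1$, a basis of $H_l$, and rewriting the next weights in that basis. Pruning changes none of the functions computed later in the network. We use it only to describe functions: $T$ and $r$ always refer to the original network.

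### 2.3 Classical tools

Besides Sard's theorem, we use the following results.

- **Stratification [2].** The common zero set of finitely many analytic functions is a countable union of analytic submanifolds.
- **Ax's theorem [1].** Let $y_1,\dots,y_t$, $t\ge1$, be analytic functions of one variable, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_t,e^{y_1},\dots,e^{y_t})$ has transcendence degree at least $t+1$ over $\mathbb C$.
- **Borsuk–Ulam theorem [13].** An odd continuous map from the unit sphere of $\mathbb R^m$ to $\mathbb R^N$ has a zero if $m>N$.
- **Łojasiewicz inequality [2].** Let $u,v\ge0$ be continuous subanalytic functions on a compact box, with $u=0$ wherever $v=0$. Then $u\le Cv^\gamma$ for some $C,\gamma>0$.

## 3 The rank gap as a certificate

For almost every sample, an interpolant can follow any infinitesimal motion of the inputs, and each such motion produces a tangent function. Arguments of this kind underlie Terracini's lemma and Connelly's work on generic rigidity [4]. Here we also keep track of the order to which the residual vanishes.

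**Lemma 3.1 (Moving one input).** Fix an analytic model. Almost surely, the following holds for every wrong $\Theta$. Let $Z=\{n:\Delta(x_n)=0\}$. There are linearly independent functions $\psi_n\in T$, $n\in Z$, such that

1. $\psi_n(x_i)=0$ for all $i\in Z\setminus\{n\}$;
2. $\psi_n(x_n)=0$ if and only if $\nabla_x\Delta(x_n)=0$.

In particular, $|Z|\le\rho\le d$.

*Proof.* For $\kappa\in\{0,1,2,\dots\}^N$, let
$$
A_\kappa=\{(X,\Theta):\ \partial_x^\alpha\Delta(x_i,\Theta)=0\ \text{ for all } i \text{ and all } |\alpha|<\kappa_i\}.
$$
Write each $A_\kappa$ as a countable union of submanifolds and project each piece to $\Omega^N$. By Sard's theorem, almost every $X$ is a regular value of all these projections. Fix such an $X$.

Let $\Theta$ be wrong. Since $\Omega$ is connected, $\Delta$ has a finite order of vanishing $\kappa_i\ge0$ at each $x_i$. The point $(X,\Theta)$ lies on a piece of $A_\kappa$, and the projection of this piece is a submersion there.

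For $n\in Z$, choose a multi-index $\alpha_n$ and a coordinate $j$ with
$$
|\alpha_n|=\kappa_n-1,\qquad \partial_j\partial^{\alpha_n}\Delta(x_n)\ne0 .
$$
Let $\dot X$ move only coordinate $j$ of $x_n$, at unit speed. Lift it to a tangent vector $(\dot X,\dot\Theta)$ of the piece, and set $\psi_n=\langle\nabla_\Theta f(\cdot,\Theta),\dot\Theta\rangle$. Differentiating the equations of $A_\kappa$ gives
$$
\partial^\alpha\psi_n(x_i)=\delta_{ni}\,\partial_j\partial^\alpha\Delta(x_n),\qquad |\alpha|<\kappa_i. \tag{1}
$$
Thus the matrix $(\partial^{\alpha_i}\psi_n(x_i))_{n,i\in Z}$ is diagonal and invertible, and the $\psi_n$ are independent. Taking $\alpha=0$ in (1) gives both assertions. ∎

**Theorem 3.2 (Rank gap theorem).** Fix an analytic model. Almost surely, every wrong interpolant satisfies
$$
\rho-r\ \ge\ \#\{\text{redundant samples}\}\ \ge\ N-r. \tag{2}
$$
Consequently, suppose that training returns an interpolant with $r<N$, and draw one fresh input $x\sim\mathcal P$. Almost surely, if $\nabla_\Theta f(x,\Theta)$ lies in the span of the training gradients, then $\Theta$ is exact.

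*Proof.* If sample $n$ is redundant, every tangent function vanishing at the other training inputs also vanishes at $x_n$. So $\psi_n$ lies in the kernel of the restriction $T\to T|_X$. This kernel has dimension $\rho-r$, which proves (2).

If $\Theta$ is wrong and $r<N$, the kernel contains a nonzero analytic function. That function is almost surely nonzero at $x$, so the gradient at $x$ is outside the training span. ∎

The condition $r<N$ is needed. Polynomial interpolation of degree $N-1$ on the line has no gap, whatever the target.

Equality can hold in (2). For $f^*=0$ and $f=\prod_n(x-\Theta_n)^2$, the interpolant $\Theta=X$ has $r=0$ and $\rho=N$. This example also shows that, for general models, the empirical rank alone certifies nothing.

## 4 Certificates from the training kernel

For neural networks the test input can be dropped. A small empirical rank forces the network to match the *gradient* of the target at most samples. Backpropagation cannot vanish at these samples, so the kernel sees every layer there.

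### 4.1 Counting parameters and seeing layers

Fix the activation. Consider functions that are polynomials in the inputs and neuron outputs of some network. We say that such a function has *cost at most $t$* if, in some representation, the weights, biases and polynomial coefficients generate a field of transcendence degree at most $t$ over $\mathbb Q$.

The cost never exceeds the number of parameters, and rational combinations of parameters already counted add nothing. The next lemma is a version of the dimension count in [15]. Counting by transcendence degree is a standard device in rigidity theory; see, e.g., [11].

**Lemma 4.1 (Counting).** Almost surely, a function of cost at most $t$ that agrees with $f^*$ at more than $t$ training inputs equals $f^*$. The same holds with $0$ in place of $f^*$.

*Proof.* Each architecture and polynomial degree defines an analytic model, and there are countably many choices. Suppose that a parameter vector has transcendence degree $t'\le t$. Choose a transcendence basis among its coordinates. Each other coordinate is a simple root of a polynomial whose coefficients are integer polynomials in that basis.

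By the implicit function theorem, the vector lies on one of countably many analytic manifolds of dimension $t'$. Cover each by countably many charts. Apply Lemma 3.1 to the model in each chart, for both targets. ∎

**Lemma 4.2 (The kernel sees every layer).** Let $f^*$ be nonconstant. Almost surely, the following holds for every wrong interpolating network with $r<N$. Set
$$
S=\{n:\nabla_x\Delta(x_n)=0\},\qquad M=|S|,\qquad k=\dim T|_S .
$$
Then:

1. $M-k=N-r$, and the network function is nonconstant.
2. For each $0\le l\le D$, there is $\omega_l\in T$, with no zero on $S$, such that $\omega_lH_l\subset T$.
3. $\dim H_l|_S\le k$ for every $l$, and $\dim H_0=p+1\le k$.

*Proof.* By Lemma 3.1, $T|_X$ contains the $n$-th coordinate vector for each $n\notin S$. Hence $r=N-M+k$, and in particular $M>k$. Since $f^*$ is analytic and nonconstant, almost surely $\nabla f^*(x_n)\ne0$ for all $n$. Thus $\nabla_xf(x_n)\ne0$ on $S$, which completes (1).

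For $l<D$, let $\delta=\partial f/\partial z^{l+1}$. The chain rule gives $\nabla_xf=(\partial z^{l+1}/\partial x)^\top\delta$, so $\delta(x_n)\ne0$ on $S$. Choose a vector $e$ with $e\cdot\delta(x_n)\ne0$ for all $n\in S$. The derivatives of $f$ with respect to $b^{l+1}_u$ and $W^{l+1}_{uv}$ are $\delta_u$ and $\delta_uh^l_v$. So $\omega_l=e\cdot\delta$ satisfies (2). For $l=D$, take $\omega_D=1$.

Multiplication by $\omega_l$ embeds $H_l|_S$ in $T|_S$. The inputs are almost surely in general affine position, so $\min(M,p+1)\le k$. Since $M>k$, assertion (3) follows. ∎

We keep the notation $S,M,k$ below. To prove a bound $N\le B(r)$, it suffices to prove $M\le B(k)$, provided that $B(j)-j$ is nonnegative and nondecreasing on the integers $j\ge0$. Indeed, the case $r=N$ is trivial, and otherwise
$$
N=r+M-k\le r+B(k)-k\le B(r). \tag{3}
$$

### 4.2 General activations

**Theorem 4.3 (Square-root certificate).** Let $\sigma$ be analytic and $f^*$ nonconstant. Almost surely, every wrong interpolating network with $D$ hidden layers, of any widths, satisfies
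$$
N\le Dr^2+r .
$$

*Proof.* Suppose that some layer has $\dim H_l>k$, and take the first one. By Lemma 4.2, $l\ge1$. Prune the earlier layers to at most $k-1$ neurons each. Every neuron up to layer $l$ then has at most $k$ incoming parameters, including its bias.

Keep $k$ neurons of layer $l$ that are linearly independent together with $1$. Since $\dim H_l|_S\le k$, a nontrivial combination of these $k+1$ functions vanishes on $S$. Normalize one of its coefficients to $1$. The result is a nonzero function of cost at most $Dk^2+k$, so Lemma 4.1 gives $M\le Dk^2+k$.

If there is no such layer, prune all layers. Then $f$ itself has cost at most $Dk^2+k$. It is wrong and agrees with $f^*$ on $S$, so the same bound holds. Apply (3). ∎

The theorem covers softplus, GELU and SiLU. Its layerwise compression resembles that of [16]. The new point is that the low rank of each layer is deduced from the gradient kernel.

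### 4.3 Tanh networks of arbitrary depth

To remove the factor $D$, we use the fact that every tanh layer creates new transcendental functions. A kernel of rank $k$ has room for fewer than $k$ of them in the whole network.

In each layer $l$, choose a maximal set of neurons whose preactivations are linearly independent over $\mathbb Q$ modulo constants. Call these neurons *basic*, and let $t_l$ be their number. Every preactivation of layer $l$ is a rational combination of the basic ones plus a constant.

**Lemma 4.4 (Independence).** In any tanh network:

(a) The outputs of the basic neurons of all layers are jointly algebraically independent over $\mathbb R$.

(b) Take neurons $u$ of layer $l$ whose preactivations $z_u$ are nonconstant and distinct up to sign, and let $\beta$ range over a basis of $H_{l-1}$. Then the functions $1$, $\tanh z_u$ and $\beta\operatorname{sech}^2z_u$ are linearly independent.

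The proof is in Appendix A.

**Theorem 4.5 (Certificate independent of width and depth).** Let $f^*$ be nonconstant. Almost surely, every wrong interpolating tanh network, of any depth and widths, satisfies
$$
N\le4r^2 .
$$
If it has one hidden layer, then $N\le3r$. If it has two, then $N\le(p+4)r$.

*Proof.* By (3), it suffices to prove each bound for $M$ and $k$.

**Arbitrary depth.** The network function is nonconstant, so $t_j\ge1$ in every layer. Let $l\ge1$ be the first layer, if there is one, for which
$$
t_1+\dots+t_l\ge k\qquad\text{or}\qquad\dim H_l>k .
$$
Prune all earlier layers, or all layers if $l$ does not exist. By Lemma 4.4(a), we can do this while retaining the basic neurons.

In the pruned layers and in layer $l$, a basic neuron has at most $k$ incoming parameters. The incoming weights of any other neuron are rational combinations of those of the basic neurons, because coordinates in a basis of $H_{j-1}$ are unique. Such a neuron adds only its bias to the cost. A layer $j$ with at most $k$ retained neurons therefore costs at most
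$$
kt_j+k\le2kt_j. \tag{4}
$$

*Case 1: $t_1+\dots+t_l\ge k$.* In layer $l$, retain only enough basic neurons to bring their total number to $k$. Call the outputs of these $k$ neurons $g_1,\dots,g_k$. By (4), the network computing them costs at most $2k^2$.

Choose a basis of $T|_S$, and let $\xi_n\in\mathbb R^k$ collect its values at sample $n$. On $S$, every element of $T$ is a linear form in $\xi_n$. By Lemma 4.2(2), there are linear forms $\ell_i,\ell_i'$ with
$$
g_i(x_n)=\frac{\ell_i(\xi_n)}{\ell_i'(\xi_n)},\qquad \ell_i'(\xi_n)\ne0\qquad(n\in S,\ 1\le i\le k).
$$
Let $F\subset\mathbb R$ be the field generated by the $2k^2$ coefficients of these forms. The $k$ rational functions $\ell_i/\ell_i'$ are homogeneous of degree zero in $k$ variables. They therefore lie in a field of transcendence degree $k-1$ over $F$, and they satisfy a nonzero polynomial $Q$ with coefficients in $F$.

The function $Q(g_1,\dots,g_k)$ vanishes on $S$. It is nonzero by Lemma 4.4(a), and its cost is at most $4k^2$. Lemma 4.1 gives $M\le4k^2$.

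*Case 2: $t_1+\dots+t_l<k$ and $\dim H_l>k$.* Retain $k$ neurons of layer $l$, including the basic ones, that are linearly independent together with $1$. A nontrivial combination of these $k+1$ functions vanishes on $S$. By (4), its cost is at most $2k(k-1)+k+1\le4k^2$. Again $M\le4k^2$.

*Case 3: $l$ does not exist.* Then $f$ has cost at most $2k(k-1)+k$. It is wrong and agrees with $f^*$ on $S$, so $M\le4k^2$.

**One or two hidden layers.** Suppose first that $D=2$ and $\dim H_1>k$. As in Theorem 4.3, a nonzero combination of $1$ and $k$ first-layer neurons vanishes on $S$. This gives $M\le k(p+1)+k$, which suffices.

We may thus assume that $q:=\dim H_{D-1}\le k$. The layers below $D$ then cost $c_0=0$ if $D=1$, and $c_0\le k(p+1)$ after pruning if $D=2$.

Consider the neurons of layer $D$ with nonzero output weight and nonconstant preactivation. Choose a set $I$ containing one representative for each preactivation up to sign. Then $f$ is a combination of $1$ and the $\tanh z_u$, $u\in I$. The $1+|I|(q+1)$ functions of Lemma 4.4(b) are independent and belong to $T$. List them starting with $1$ and continuing neuron by neuron.

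If the list has at most $k$ members, then $f$ has cost at most $c_0+k$. Otherwise, a nontrivial combination of its first $k+1$ members vanishes on $S$. This combination involves $\lceil k/(q+1)\rceil$ neurons, with at most $k+q$ incoming parameters in total. After normalizing one coefficient, its cost is at most $c_0+2k+q$.

In both cases Lemma 4.1 gives $M\le c_0+3k$, as required. ∎

The theorem also holds for the logistic sigmoid, since its networks differ from tanh networks by an invertible linear change of parameters.

The certificate can be met at any width. Suppose that $f^*$ is a nonconstant tanh network with $P$ parameters. Splitting neurons into copies, with proportionally divided outgoing weights, preserves $T$ and so keeps $r\le P$. Moreover, once $N>4P^2$, every interpolant that minimizes $r$ over all depths and widths is exact.

The conclusion also survives approximate interpolation. Write $L(\Theta)=\frac1N\sum_n\Delta(x_n)^2$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $K_\Theta(X,X)$.

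**Corollary 4.6 (Stability).** Let $f^*$ be nonconstant and $4j^2<N$. Fix a tanh architecture, a compact box of parameters and a closed ball $B\subset\Omega$. Almost surely there are $C,\gamma>0$ such that, throughout the box,
$$
\max_{x\in B}|f^*(x)-f(x,\Theta)|\le C\bigl(L(\Theta)+\lambda_{j+1}(\Theta)\bigr)^\gamma .
$$

*Proof.* The left side and $L+\lambda_{j+1}$ are continuous and subanalytic. By Theorem 4.5, the first vanishes wherever the second does. Apply the Łojasiewicz inequality. ∎

The constants depend on the sample and on all the fixed objects, and the proof does not estimate them.

### 4.4 Gaussian networks

For one classical architecture, the threshold is exactly $N$.

**Theorem 4.7 (One zero eigenvalue suffices).** Consider the networks
$$
f(x,\Theta)=\sum_{i=1}^ma_i\,e^{-|x-w_i|^2/2},\qquad\Theta=(a_i,w_i)_{i\le m}.
$$
Almost surely, for every $m$, every interpolant with $r<N$ is exact. In particular, if gradient flow on $L$ converges to an interpolant and the loss does not decay exponentially, then the limit is exact.

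*Proof.* Put $G=e^{|x|^2/2}f$ and $G^*=e^{|x|^2/2}f^*$. Then $G=\sum_ic_ie^{w_i\cdot x}$, where we sum over the indices with $a_i\ne0$. Let $V$ be the span of the corresponding functions $e^{w_i\cdot x}$ and $x_je^{w_i\cdot x}$. We have $e^{-|x|^2/2}V\subset T$. Since $r<N$, there are a nonempty set $J$ of samples and nonzero numbers $\mu_n$ with
$$
\sum_{n\in J}\mu_n\psi(x_n)=0\qquad\text{for all }\psi\in V. \tag{5}
$$

Apply Lemma 3.1 to exponential sums of every length, with parameters $(c_i,w_i)$, and to each of the countably many targets $\partial^\alpha G^*$. Each $\partial^\alpha G$ is such a sum with the same exponents $w_i$, so its tangent space lies in $V$.

Suppose that $\partial^\alpha G=\partial^\alpha G^*$ on $J$. If their gradients differed at some $n\in J$, Lemma 3.1 would give a function $\psi_n\in V$ violating (5). So their gradients also agree on $J$. By induction, all derivatives of $G$ and $G^*$ agree on $J$, and analyticity gives $G=G^*$.

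Finally, gradient flow satisfies $\dot L\le-\frac4N\lambda_NL$. Near a wrong interpolant, $\lambda_N$ is bounded away from zero, so the decay is exponential. ∎

## 5 Wrong interpolants of small rank

We now show that the three orders in Theorem 4.5 are attained for every nonconstant realizable target. The construction hides a subnetwork behind a critical point, where backpropagation cannot reach it. We find the subnetwork with the Borsuk–Ulam theorem, in the manner of lower bounds for nonlinear widths [6].

**Theorem 5.1 (Sharpness).** Let $f^*$ be a nonconstant tanh network with $D$ hidden layers of width at most $m^*$, and let $N\ge p^2$. Let $R_D$ be the smallest empirical rank of a wrong interpolating tanh network with $D$ hidden layers. There is $C=C(m^*,D)$ such that, almost surely,

| Hidden layers | Smallest rank of a wrong interpolant |
|---|---|
| $D=1$ | $N/3\le R_1\le N$ |
| $D=2$ | $N/(p+4)\le R_2\le CN/p$ |
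| $D\ge3$ | $\sqrt N/2\le R_D\le C\sqrt N$ |

*Proof.* The lower bounds are Theorem 4.5. For the upper bounds, make the following choices.

- If $D\le2$, let $q=p$, $m=\lfloor N/p\rfloor+1$, and let $\beta_1,\dots,\beta_q$ be the input coordinates.
- If $D\ge3$, let $q=m=\lfloor\sqrt N\rfloor+1$ and $\beta_j(x)=\tanh(j\,e_1\cdot x)$.

In both cases $mq>N$, and $1,\beta_1,\dots,\beta_q$ are linearly independent. For $A\in\mathbb R^{m\times q}$, put
$$
g_A=\sum_{u=1}^m2^u\tanh\Bigl(\sum_{j=1}^qA_{uj}\beta_j\Bigr).
$$
The map $A\mapsto(g_A(x_n))_n$ is odd. Hence some $A\ne0$ makes $g=g_A$ vanish at all training inputs.

The function $g$ is not identically zero. To see this, group the nonzero rows of $A$ that agree up to sign. The coefficient of each group is a signed sum of distinct powers of two, so it is nonzero, and Lemma 4.4(b) applies. For $D=1$, the network $f^*+g$ is then a wrong interpolant, and its rank is at most $N$.

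For $D\ge2$, let $\tilde g$ be obtained by applying $\tanh$ to $g$ exactly $\max(D-3,0)$ times. Define
$$
f=f^*+\chi(\tilde g),\qquad \chi(t)=\tanh2t-2\tanh t=-\frac{2\tanh^3t}{1+\tanh^2t}.
$$
This is a fully connected network with $D$ hidden layers. It consists of the target and an added branch, with zero weights between them. The last hidden layer of the branch has two neurons, with preactivations $\tilde g$ and $2\tilde g$. Since $\chi$ vanishes only at $0$, the network is a wrong interpolant.

A parameter entering an added neuron below layer $D$ affects $f$ only through $\tilde g$. Since $\chi'(0)=0$, its derivative vanishes at every training input.

Every other parameter enters a neuron of the target, one of the last two added neurons, or the output. This includes the zero weights from the branch to the target. There are at most $Dm^*+3$ such units, each with at most $p+m^*+m+2$ incoming parameters. Thus $r\le C'(m^*,D)(p+m)$. The hypothesis $N\ge p^2$ gives the stated bounds. ∎

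**Remark 5.2 (Constant targets).** Nonconstancy is necessary in Theorem 4.5. Take $f^*=0$, let $g$ be the one-hidden-layer function above, and set $f=\chi(\tanh g)$. This wrong interpolant has three hidden layers. All its tangent functions are constant on the training set, so $r=1$ for every $N$.

**Remark 5.3 (Theorem 4.7 fails for tanh).** Take $f^*=0$, $p=2j$ and $N=3j$, and split the sample into three equal blocks. Let $v_i$ be a nonzero affine function vanishing on the two blocks other than the $i$-th. By general position, $v_1,v_2,v_3$ are linearly independent. Scale them so that the four preactivations in
$$
f=\sum_{\varepsilon,\varepsilon'\in\{\pm1\}}\varepsilon\varepsilon'\tanh(v_1+\varepsilon v_2+\varepsilon'v_3)
$$
are nonconstant. Then $f$ vanishes on the sample, and it is nonzero by Lemma 4.4(b).

On the sample, the four preactivations have the same $\operatorname{sech}^2$, and the four neuron outputs span at most three dimensions. Hence $r\le(p+1)+3+1=2N/3+5$. A singular kernel matrix is therefore not enough for tanh, even with one hidden layer.

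## 6 Conclusion

For analytic models, the rank gap of [10] gives a sound test: an interpolant with a redundant sample and no gap is exact. For neural networks, the training kernel alone gives a certificate, with no restriction on width or norm. For tanh, the rank it tolerates falls from order $N$ to $N/p$ and then to $\sqrt N$ as hidden layers are added, and further depth costs nothing.

The results concern noiseless analytic targets and do not cover ReLU. If label noise has a density, Sard's theorem gives $r=N$ at every interpolant, as in [5], so the certificates are never triggered. We have not determined the best constants, whether the factor $D$ in Theorem 4.3 is needed for other activations, or an effective form of Corollary 4.6.

## Appendix A. Proof of Lemma 4.4

Restrict all functions to a line $x=x^0+\tau(x^1-x^0)$. In each layer, the nontrivial rational combinations of basic preactivations form a countable family of nonconstant analytic functions. For almost every $(x^0,x^1)$, they all remain nonconstant on the line. Fix such a line.

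Let $E_0=\{\tau\}$, and let $E_l$ be the family of exponentials of the basic preactivations of layer $l$. Every element of $H_l$ is algebraic over $\mathbb C(E_l)$. We show by induction on $l$ that
$$
E_0\cup\dots\cup E_l\ \text{ is algebraically independent over }\mathbb C. \tag{6}
$$

This is clear for $l=0$. Assume it for $l-1$. We first check that the basic preactivations of layers $1,\dots,l$ are jointly linearly independent over $\mathbb Q$ modulo constants.

Suppose there is a relation, and let $j$ be the highest layer involved. The contribution $s\in H_{j-1}$ of that layer is nonconstant, so $j\ge2$ and $s\in H_0+\dots+H_{j-2}$. Thus $s$ is algebraic over both $\mathbb C(E_{j-1})$ and $\mathbb C(E_0,\dots,E_{j-2})$. These two families of generators are jointly algebraically independent. Hence $s$ is algebraic over $\mathbb C$ and therefore constant, a contradiction.

Let $t=t_1+\dots+t_l$. If $t=0$, there is nothing to prove. Otherwise, by Ax's theorem, these $t$ preactivations and their exponentials generate a field of transcendence degree at least $t+1$. All of them are algebraic over $\mathbb C(E_0,\dots,E_l)$, which has $t+1$ generators. This proves (6).

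**Part (a).** Each of $\tanh z$ and $e^z$ is algebraic over the field generated by the other. So the outputs of the basic neurons are algebraically independent on the line, and hence on $\mathbb R^p$.

**Part (b).** Suppose that
$$
\alpha_0+\sum_u\bigl(\alpha_u\tanh z_u+\beta_u\operatorname{sech}^2z_u\bigr)=0,
\qquad\alpha_0,\alpha_u\in\mathbb R,\quad\beta_u\in H_{l-1}. \tag{7}
$$
Choose the line so that, in addition, each nonzero $\beta_u$ remains nonzero on it.

Let $y$ be the vector of basic preactivations of layer $l$, divided by a suitable positive integer. Then $z_u=\nu_u\cdot y+c_u$, with $\nu_u$ a nonzero integer vector and $c_u\in\mathbb R$. The pairs $(\nu_u,c_u)$ are distinct up to sign.

By (6), the $e^{y_i}$ are algebraically independent over the field generated by $H_{l-1}$. After clearing denominators, we see that (7) remains true when $y$ is a free variable, independent of $\tau$.

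Fix $\tau$ and put $y=\zeta v$ for a generic real vector $v$. After changing signs, the arguments in (7) become $\eta_u\zeta+c_u$, with $\eta_u>0$ and distinct pairs $(\eta_u,c_u)$. The identity extends meromorphically to $\zeta\in\mathbb C$.

We finish with the pole argument used in identifiability theory [8, 14]. If some $(\alpha_u,\beta_u(\tau))$ is nonzero, choose such an index with $\eta_u$ largest. Its term has a pole at
$$
\zeta=(-c_u+i\pi/2)/\eta_u .
$$
Terms with smaller $\eta$ have no pole this close to the real axis. Other terms with the same $\eta$ have poles with a different real part. The pole cannot cancel, which contradicts (7).

So all $\alpha_u$ and $\beta_u(\tau)$ vanish. As $\tau$ was arbitrary, every $\beta_u$ is zero, and then $\alpha_0=0$. ∎
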